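# A Short Proof of the Min-Max Lower Bound for Stochastic Convex Optimization with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the lower bound of Woodworth, Bullins, Shamir and Srebro for smooth stochastic convex optimization with $M$ machines, $R$ communication rounds, and $K$ stochastic gradients per machine per round. One construction yields all three terms of the bound, for all randomized algorithms and in a smaller dimension than originally required. A variant of it removes the factor $\log^2 M$, as those authors conjectured.

## 1 Introduction

On a single machine, the min-max error of smooth stochastic convex optimization is classical (Nemirovsky and Yudin, 1983; Lan, 2012). Lower bounds for several machines are harder, because they must track what each machine knows at each moment. The basic test case is *intermittent communication*: $M$ machines share an objective, and each makes $K$ sequential stochastic gradient queries in each of $R$ rounds. They exchange information only when a round ends.

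Woodworth et al. (2018) proved a lower bound for this setting in which $K$ and $R$ enter only through their product. Woodworth et al. (2021) separated the two, and concluded that the better of minibatch and single-machine accelerated SGD is optimal up to a factor $\log^2 M$. The only proofs of their theorem that we know are the original and its version in Woodworth (2021). The recent extension to relative noise by Novoselov et al. (2026b) builds on the same construction and keeps the logarithm.

The original proof takes ten lemmas. It uses a chain of arctangent links, a three-outcome oracle for both values and gradients, and a conditioning argument for a random rotation. Queries of large norm require a smooth cutoff and a further reduction. The statistical term requires a separate testing argument.

In this paper, we prove the theorem with three short lemmas, using only elementary convexity and Hoeffding's inequality. The hard objective is a Moreau envelope *taken over the unit ball*. At every point of space, its gradient is a known vector plus a uniformly small correction. The oracle can therefore erase the whole correction at random, and large queries need no separate treatment. What remains is to count chains of unerased queries. Three choices of the chain length give the three terms of the bound (Section 3). In Section 4, we change the construction so that no machine can be lucky, which removes the logarithm.

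Most of the ingredients are known. The maximum of shifted random linear functions goes back to Nemirovski (1994). Guzmán and Nemirovski (2015) obtained smooth lower bounds by smoothing such maxima, and Woodworth et al. (2018) did so with the unconstrained Moreau envelope. Diakonikolas and Guzmán (2020) used random signs on disjoint blocks. Comparing an algorithm's run with its run on truncated functions is also standard (see Bubeck et al., 2019; Garg et al., 2021).

Oracles that allow progress only with small probability come from Arjevani et al. (2019). Tyurin and Richtárik (2023) used one to obtain optimization and statistical terms from a single convex instance, for zero-respecting algorithms in a different parallel model. Closest to our oracle, Novoselov et al. (2026a,b) erase entire responses and bound the longest informative chain, for variational inequalities and for quadratics under interpolation. Wu et al. (2026) erase the bounded hidden part of a gradient in bilevel optimization. Our contribution is to combine these ideas through the envelope over the ball, together with the construction of Section 4.

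## 2 Setting and Notation

An *instance* with parameters $(H,B,\sigma)$ consists of an objective and an oracle. The objective $F:\mathbb R^d\to\mathbb R$ is convex and differentiable, attains its minimum $F^*$ at a point of norm at most $B$, and is $H$-smooth:
$$F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac H2\|x'-x\|^2\qquad\text{for all }x,x'.$$
The oracle answers a query $x$ with $g(x;z)$ for a fresh independent sample $z$. For all $x$, it satisfies
$$\mathbb E_z\,g(x;z)=\nabla F(x),\qquad \mathbb E_z\|g(x;z)-\nabla F(x)\|^2\le\sigma^2 .$$

We describe algorithms by the oracle graph of Woodworth et al. (2018). Its nodes are the $T=MKR$ queries $(m,k,r)\in[M]\times[K]\times[R]$ and one output node. We write $w\prec v$ if $w$ is in an earlier round than $v$, or is earlier on the same machine in the same round. Every query precedes the output. A *chain* is a set of queries totally ordered by $\prec$.

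An *intermittent communication algorithm* chooses the point $x_v\in\mathbb R^d$ at each node $v$ as an arbitrary measurable function of a shared random seed and of the answers at the nodes $w\prec v$. Its output is $\hat x$, and its *error* is $\mathbb EF(\hat x)-F^*$.

We write $\bar x=x/\max\{1,\|x\|\}$ for the projection of $x$ onto the unit ball. Logarithms are natural.

## 3 The Lower Bound

The following is the main theorem of Woodworth et al. (2021), with a weaker requirement on the dimension.

**Theorem 1.** *Let $H,B,\sigma>0$, let $K,R\ge1$ and $M\ge2$ be integers, and let*
$$d\ \ge\ 129\max\Big\{1,\frac{H^2B^2MKR}{\sigma^2}\Big\}\log(16MK^2R^2).$$
*For every intermittent communication algorithm on $\mathbb R^d$, some instance with parameters $(H,B,\sigma)$ satisfies*
$$\mathbb EF(\hat x)-F^*\ge\frac1{1536}\left(\frac{HB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},HB^2\Big\}+\min\Big\{\frac{HB^2}{R^2\log^2M},\frac{\sigma B}{\sqrt{KR}}\Big\}\right).$$

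The original dimension threshold exceeds $(10^9+6144H^2B^2MKR/\sigma^2)\log(64MK^2R^2)$, so Theorem 1 covers every case of the original statement.

**Proof Sketch.** Take $H=B=1$. For random orthonormal vectors $u_1,\dots,u_N$ and $L\lesssim\alpha\approx N^{-3/2}$, the objective is
$$F(x)=\min_{\|y\|\le1}\Big\{L\max_{i\le N}\big(\langle u_i,y\rangle-4\alpha i\big)+\tfrac12\|x-y\|^2\Big\}.$$
Because of the shifts $4\alpha i$, gradients reveal the vectors $u_i$ one at a time and in order. An output that does not depend on $u_N$ has error of order at least $L/\sqrt N$.

The gradient at any $x$ lies within $2L$ of $x-\bar x$, which carries no information. The oracle returns $x-\bar x$ and, with probability $p$, adds the remainder multiplied by $1/p$. Its variance is at most $4L^2/p$.

Learning $u_N$ thus requires a chain of $N$ queries that all receive the remainder. There are at most $\binom{KR}{N}M^{\min\{N,R\}}$ chains of this length. Choosing $p$ by a union bound, and then $L$ by the variance constraint, gives error of order at least
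$$\min\Big\{\frac1{N^2},\ \frac{\sigma}{\sqrt{KR\,M^{\min\{1,R/N\}}}}\Big\}.$$
The choice $N=1$ gives the second term of the theorem, and $N\approx R\log M$ gives the third. For $N=KR+1$ there is no chain at all, so we may take $p=1$ and obtain the first. Appendices A and B contain the complete proof.

## 4 A Matching Bound Without the Logarithm

We recall the upper bounds from Woodworth et al. (2021, Section 4). Run on the ball of radius $B$ for $t$ steps with gradient variance $s^2$, the AC-SA method has error $O(HB^2/t^2+sB/\sqrt t)$ (Lan, 2012, Corollary 1). Taking $R$ steps with minibatches of size $MK$, or $KR$ steps on one machine, gives respectively
$$O\Big(\frac{HB^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}\Big)\qquad\text{and}\qquad O\Big(\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{KR}}\Big).\tag{1}$$
Woodworth et al. conjectured that the factor $\log^2M$ separating (1) from Theorem 1 can be dropped from the lower bound. The next theorem confirms this. It has a different dimension requirement and is not used to prove Theorem 1.

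**Theorem 2.** *Let $H,B,\sigma>0$, let $M,K,R\ge1$ be integers, and let $d\ge258K^3(R+1)^4\log\big(8MK^2(R+1)^2\big)$. For every intermittent communication algorithm on $\mathbb R^d$, some instance with parameters $(H,B,\sigma)$ satisfies*
$$\mathbb EF(\hat x)-F^*\ge\frac1{640}\min\Big\{\frac{HB^2}{R^2},\frac{\sigma B}{\sqrt{KR}}\Big\}.$$

**Proof Sketch.** The logarithm arises because the luckiest machine receives many informative answers in one round. To prevent this, we split each $u_i$ into $2K$ pieces and replace $\langle u_i,y\rangle$ by the normalized sum of the $K$ largest inner products with these pieces. The oracle returns one random coordinate group out of $2K$. Whatever its luck, a machine misses at least $K$ pieces during a round, and these keep the next term of the maximum hidden. The algorithm therefore advances by at most one term per round. Appendix C contains the complete proof.

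**Corollary 1.** *For $M\ge2$ and all sufficiently large $d$, the min-max error is within numerical constant factors of*
$$\frac{HB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},HB^2\Big\}+\min\Big\{\frac{HB^2}{R^2},\frac{\sigma B}{\sqrt{KR}}\Big\}.$$

*Proof.* Theorems 1 and 2 give the lower bound. For the upper bound, if the middle term equals $HB^2$, output $0$, which has error at most $HB^2/2$. Otherwise, use the first method in (1) if the last term equals $HB^2/R^2$, and the second method if it does not. ∎

## 5 Beyond the Lower Bound

Woodworth et al. (2021, Section 5) also study objectives with Lipschitz Hessians, and oracles that are gradients of $H$-smooth convex losses. Our constructions do not address these classes. The envelopes need not be twice differentiable, so the arctangent chain remains the appropriate tool for the first class. For recent progress on the second, see Novoselov et al. (2026b).

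## A The Envelope over the Unit Ball

If $(F,g)$ has parameters $(1,1,\sigma/(HB))$, then $HB^2F(x/B)$ and $HB\,g(x/B;z)$ have parameters $(H,B,\sigma)$. Algorithms rescale accordingly, and errors are multiplied by $HB^2$. We therefore take $H=B=1$ from now on.

The first lemma consists of standard facts about envelopes (Moreau, 1965) and an estimate that holds uniformly in $x$.

**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz. Define its envelope*
$$F(x)=\min_{\|y\|\le1}\big\{f(y)+\tfrac12\|x-y\|^2\big\},$$
*and let the proximal point $P(x)$ be the unique minimizing $y$. Then $F$ is convex and $1$-smooth, and $F^*=\min_{\|y\|\le1}f(y)$ is attained in the unit ball. Moreover, for every $x\in\mathbb R^d$,*
$$\nabla F(x)=x-P(x)\qquad\text{and}\qquad\|P(x)-\bar x\|\le2L .$$

*Proof.* The function $F$ is a partial minimum of a jointly convex function, so it is convex. Put $y=P(x)$. Using this $y$ in the definition of $F(x')$ gives
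$$F(x')\le F(x)+\langle x-y,x'-x\rangle+\tfrac12\|x'-x\|^2 .$$
Hence the only subgradient at $x$ is $x-y$, and $F$ is $1$-smooth. We have $F\ge\min_{\|y'\|\le1}f(y')$ everywhere, with equality at any minimizer of $f$ over the ball.

Finally, the projection satisfies $\langle x-\bar x,y-\bar x\rangle\le0$. Together with the optimality of $y$, this gives
$$\tfrac12\|y-\bar x\|^2\le\tfrac12\|x-y\|^2-\tfrac12\|x-\bar x\|^2\le f(\bar x)-f(y)\le L\|y-\bar x\|.\qquad∎$$

Now fix convex $1$-Lipschitz functions $h_1,\dots,h_N$ (linear ones suffice for Theorem 1) and a number $0<\epsilon\le N^{-2}$. Set
$$\alpha=\frac1{8N^{3/2}},\qquad L=\frac{\epsilon\sqrt N}{16},\qquad f_j(y)=L\max_{i\le j}\big(h_i(y)-4\alpha i\big)\quad(j\in[N]).\tag{2}$$
Let $P_j(x)$ be the proximal point for $f_j$. The objective $F$ is the envelope of $f_N$, and $P=P_N$. By Lemma 1,
$$\|P_j(x)-\bar x\|\le\frac{\epsilon\sqrt N}8\le\alpha\qquad\text{for all }x\text{ and }j.\tag{3}$$
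We say that $x$ is *at level $j$* if $h_j(\bar x)\ge-\alpha$ and $h_i(\bar x)\le\alpha$ for all $i>j$.

**Lemma 2.**

1. *If $x$ is at level $j$, then $P(x)=P_j(x)$.*
2. *Suppose a unit vector $y^*$ satisfies $h_i(y^*)\le-\rho/\sqrt N$ for all $i$. If $x$ is at level $N$, then $F(x)-F^*\ge(\rho-\frac12)\,\epsilon/16$.*

*Proof.* Let $x$ be at level $j$ and put $y=P_j(x)$. By (3), $h_j(y)\ge-2\alpha$ and $h_i(y)\le2\alpha$ for $i>j$. So at $y$, no term of the maximum with $i>j$ exceeds the $j$th term, and $f_N(y)=f_j(y)$. Since $f_N\ge f_j$ everywhere, $y$ is also the proximal point for $f_N$.

For $j=N$, we have $F(x)\ge f_N(y)\ge-L(2\alpha+4\alpha N)$, while $F^*\le f_N(y^*)\le-L(\rho/\sqrt N+4\alpha)$. Subtract, and use $4\alpha N=1/(2\sqrt N)$. ∎

## B Proof of Theorem 1

For an integer $N\ge1$, define
$$W_N=KR\,M^{\min\{1,R/N\}},\qquad
\epsilon_N=\begin{cases}\min\{N^{-2},\ \sigma/\sqrt{W_N}\}&\text{if }N\le KR,\\ N^{-2}&\text{if }N>KR.\end{cases}$$

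**Lemma 3.** *If $d\ge129N^4\log(8NT)$, then every intermittent communication algorithm has error at least $\epsilon_N/128$ on some instance with parameters $(1,1,\sigma)$.*

*Proof.* **The instance.** Choose $N$ disjoint blocks of $n=\lceil128N^3\log(8NT)\rceil$ coordinates. Let $u_i$ have independent uniform entries $\pm n^{-1/2}$ on block $i$, and zeros elsewhere. These vectors are independent and orthonormal.

Apply (2) with $h_i=\langle u_i,\cdot\rangle$ and $\epsilon=\epsilon_N$. By Lemma 2 with $y^*=-N^{-1/2}\sum_iu_i$ and $\rho=1$, every point at level $N$ has suboptimality at least $\epsilon_N/32$.

Let $p=N/(6W_N)$ if $N\le KR$, and $p=1$ otherwise. The oracle is
$$g(x;z)=x-\bar x+\frac zp\big(\bar x-P(x)\big),\qquad z\sim\mathrm{Bernoulli}(p).\tag{4}$$
It is unbiased by Lemma 1. If $N>KR$, its variance is zero. Otherwise, by (3), its variance is at most $N\epsilon_N^2/(64p)\le W_N\epsilon_N^2\le\sigma^2$.

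**Counting chains.** Call a query *live* if its sample is $z=1$. A chain of $N$ queries is specified by $N$ distinct time slots $(k,r)$ and one machine for each round it meets. If $N>KR$, there is no such chain. Otherwise, the probability that some chain consists of $N$ live queries is at most
$$\binom{KR}NM^{\min\{N,R\}}p^N\le\Big(\frac{eW_Np}N\Big)^N=\Big(\frac e6\Big)^N\le\frac12 .$$
Fix the algorithm's seed and any values of the samples for which no such chain exists. Only the $u_i$ remain random. For each node $v$, including the output, let $s(v)$ be the largest size of a chain of live queries preceding $v$. Then $0\le s(v)<N$.

**The truncated run.** Run the algorithm, but answer each query $v$ using $P_{s(v)+1}$ in place of $P$ in (4). Let $x_v$ denote the resulting points.

We claim that $x_v$ depends only on $u_1,\dots,u_{s(v)}$. We use induction along $\prec$, and consider a query $w\prec v$.

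- If $w$ is not live, its answer depends only on $x_w$, and $s(w)\le s(v)$.
- If $w$ is live, its answer depends only on $x_w$ and $u_1,\dots,u_{s(w)+1}$, and $s(w)+1\le s(v)$.

This proves the claim.

For independent uniform signs $\eta_l$ and a fixed vector $a$ with $\|a\|\le1$, Hoeffding's (1963) inequality states that $\Pr(|\sum_l\eta_la_l|>t)\le2e^{-t^2/2}$. For $i>s(v)$, the vector $u_i$ is independent of $\bar x_v$, so
$$\Pr\big(|\langle u_i,\bar x_v\rangle|>\alpha\big)\le2e^{-n\alpha^2/2}\le\frac1{4NT}.$$
There are at most $N(T+1)\le2NT$ such pairs $(i,v)$. Hence, with probability at least $1/2$,
$$|\langle u_i,\bar x_v\rangle|\le\alpha\qquad\text{for all nodes }v\text{ and all }i>s(v).$$

On this event, each query $x_v$ is at level $s(v)+1$. By Lemma 2, every answer in the truncated run equals the true answer (4), so the truncated run coincides with the true run. The output is at level $N$, because its node also has $s(v)<N$.

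Altogether, $F(\hat x)-F^*\ge\epsilon_N/32$ with probability at least $1/4$ over the seed, the samples and the $u_i$. Some fixed choice of the $u_i$ therefore gives error at least $\epsilon_N/128$. ∎

**Proof of Theorem 1.** Choose $N$ to maximize $\epsilon_N$. The sequence decreases from $KR+1$ onward, so $N\le KR+1\le2KR$. Also
$$N^{-2}\ge\epsilon_N\ge\epsilon_1=\min\{1,\sigma/\sqrt T\}.$$
Thus $N^4\le\max\{1,T/\sigma^2\}$ and $8NT\le16MK^2R^2$, so Lemma 3 applies in the stated dimension.

Let $N'=\lceil R\log M\rceil$. Then $M^{R/N'}\le e$, and $N'\le2R\log M$ because $R\log M\ge\log2>1/2$. Hence $\epsilon_N$ is at least each of
$$\epsilon_{KR+1}\ge\frac1{4K^2R^2},\qquad\epsilon_1=\min\Big\{\frac\sigma{\sqrt{MKR}},1\Big\},\qquad\epsilon_{N'}\ge\frac14\min\Big\{\frac1{R^2\log^2M},\frac\sigma{\sqrt{KR}}\Big\}.$$
It is therefore at least their average. This proves the theorem with constant $1/(128\cdot3\cdot4)=1/1536$. ∎

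## C Proof of Theorem 2

In this construction, an answer may reveal the inner product of the query with a piece that the machine has not seen. The next lemma shows that this helps little. Its proof is the usual combination of Gram–Schmidt and rotation invariance (cf. Woodworth and Srebro, 2016). We use the following spherical cap bound (Ball, 1997, Lemma 2.2): a coordinate of a uniformly random unit vector in $\mathbb R^n$ exceeds $t$ in absolute value with probability at most $2e^{-nt^2/2}$.

**Lemma 4.** *Let $u$ be uniform on the unit sphere of $\mathbb R^n$, with $n\ge K$. Let $a_1,\dots,a_K$ have norm at most $1$, where each $a_k$ is a measurable function of $\langle u,a_1\rangle,\dots,\langle u,a_{k-1}\rangle$. Then, for every $t>0$,*
$$\Pr\Big(\max_k|\langle u,a_k\rangle|>t\Big)\le2Ke^{-nt^2/(2K)}.$$

*Proof.* Gram–Schmidt gives orthonormal $e_1,\dots,e_K$ with $a_k\in\operatorname{span}(e_1,\dots,e_k)$. If $a_k$ already lies in the preceding span, we form $e_k$ from the first standard basis vector outside that span. Put $c_k=\langle u,e_k\rangle$. Since $\langle u,a_k\rangle=\sum_{l\le k}c_l\langle e_l,a_k\rangle$, induction shows that $a_k$ and $e_k$ are functions of $c_1,\dots,c_{k-1}$.

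Suppose that, given $c_1,\dots,c_{k-1}$, the vector $u-\sum_{l<k}c_le_l$ is uniform on the sphere of radius $(1-\sum_{l<k}c_l^2)^{1/2}$ in $\{e_1,\dots,e_{k-1}\}^\perp$. This holds for $k=1$. Under this conditioning, $e_k$ is a fixed unit vector of that subspace. By rotation invariance, the conditional law of $c_k$ does not depend on which unit vector it is, and conditioning further on $c_k$ gives the same statement for $k+1$.

Hence $(c_1,\dots,c_K)$ has the law of the first $K$ coordinates of $u$. Since $|\langle u,a_k\rangle|\le\sqrt K\max_l|c_l|$, the cap bound and a union bound finish the proof. ∎

**Proof of Theorem 2.** Put
$$N=R+1,\qquad\epsilon=\min\Big\{\frac1{N^2},\frac\sigma{\sqrt{KN}}\Big\},\qquad n=\big\lceil128K^2N^3\log(8MK^2N^2)\big\rceil .$$

**The instance.** Since $d\ge2KNn$, we may choose disjoint blocks of $n$ coordinates indexed by $(i,j)\in[N]\times[2K]$. Let the $u_{ij}$ be independent and uniform on the unit spheres of these blocks. Apply (2) with
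$$h_i(y)=\max_{S\subseteq[2K],\ |S|=K}\ \frac1{\sqrt K}\sum_{j\in S}\langle u_{ij},y\rangle .$$
Each $h_i$ is a maximum of inner products with unit vectors, so it is convex and $1$-Lipschitz. The unit vector $y^*=-(2KN)^{-1/2}\sum_{i,j}u_{ij}$ has $h_i(y^*)=-1/\sqrt{2N}$. By Lemma 2 with $\rho=1/\sqrt2$, every point at level $N$ has suboptimality at least $\epsilon/80$.

Let $\Pi_j$ be the coordinate projection onto the blocks $(1,j),\dots,(N,j)$. We assign any unused coordinates to $\Pi_1$, so that $\sum_j\Pi_j=I$. The oracle applies the standard random-block estimator to the correction:
$$g(x;z)=x-\bar x+2K\,\Pi_z\big(\bar x-P(x)\big),\qquad z\sim\mathrm{Uniform}([2K]).\tag{5}$$
It is unbiased. By (3), its variance is at most $2K\|\bar x-P(x)\|^2\le KN\epsilon^2/32\le\sigma^2$.

**The truncated run.** Fix the seed and all the samples. For each machine $m$ and round $r$, choose a set $S_{m,r}$ of $K$ indices in $[2K]$ that this machine does not draw in this round.

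Run the algorithm, answering the queries of round $r$ with $P_r$ in place of $P$ in (5). The queries and answers of rounds $1,\dots,r$ then depend only on the $u_{ij}$ with $i\le r$. Call $u_{ij}$ *hidden from $(m,r)$* if $i>r$, or if $i=r$ and $j\in S_{m,r}$.

Let $u=u_{ij}$ be hidden from $(m,r)$, and condition on all the other vectors. Let $x_1,\dots,x_K$ be the queries of machine $m$ in round $r$. We claim that $x_k$ is a function of $\langle u,\bar x_1\rangle,\dots,\langle u,\bar x_{k-1}\rangle$. If $i>r$, these queries do not depend on $u$ at all. If $i=r$, the earlier rounds do not depend on $u$, and all of the machine's samples in this round differ from $j$. It therefore suffices to show that, for fixed $x$ and $z\ne j$, the vector $\Pi_zP_r(x)$ depends on $u$ only through $\langle u,\bar x\rangle$.

Let $u'\ne u$ be a unit vector in the same block with $\langle u',\bar x\rangle=\langle u,\bar x\rangle$. The reflection $O$ across $(u-u')^\perp$ swaps $u$ and $u'$, fixes $x$, preserves the unit ball, and changes no coordinate outside block $(r,j)$. Replacing $u$ by $u'$ thus turns $f_r$ into $f_r\circ O$, and $P_r(x)$ into $OP_r(x)$. Since $\Pi_zO=\Pi_z$, the claim follows.

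**The union bound.** Apply Lemma 4 with $t=\alpha/\sqrt K$, taking $a_k$ to be the restriction of $\bar x_k$ to the block of $u$. Do this for every $(m,r)$ and every vector hidden from it. The output is independent of each $u_{Nj}$, so the same bound holds for these $2K$ inner products as well. There are at most $2KN\cdot MR+2K\le2MKN^2$ applications, and their total failure probability is at most
$$2MKN^2\cdot2K\exp\Big(-\frac n{128K^2N^3}\Big)\le\frac12 .$$

Suppose none fails. Then every query $x$ of machine $m$ in round $r$ satisfies $|\langle u,\bar x\rangle|\le\alpha/\sqrt K$ for all $u$ hidden from $(m,r)$. This gives $h_i(\bar x)\le\alpha$ for $i>r$, and the choice $S=S_{m,r}$ gives $h_r(\bar x)\ge-\alpha$. So every query of round $r$ is at level $r$, and likewise the output is at level $N$.

By Lemma 2, the truncated run then coincides with the true run, and $F(\hat x)-F^*\ge\epsilon/80$. Averaging, some fixed choice of the $u_{ij}$ gives error at least $\epsilon/160$. Since $N\le2R$, we have $\epsilon\ge\frac14\min\{R^{-2},\sigma/\sqrt{KR}\}$, which proves the theorem. ∎
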